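\documentclass{amsart}

\usepackage{hyperref}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\catname}[1]{\mathbf{#1}}
\newcommand{\mets}{\catname{Met}}
\newcommand{\meti}{\catname{Met}^{\mathrm{inj}}}
\newcommand{\dom}{\catname{D}}
\newcommand{\bk}[1]{\catname{B}_{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sle}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\defn}[1]{\textbf{#1}}
\DeclareMathOperator{\oct}{oct}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

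\begin{document}

\title[The Cost of Avoiding Chaining]{The Cost of Avoiding Chaining in Hierarchical Clustering with Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Overlapping clusters, in the sense of Jardine and Sibson, were introduced as a remedy for the chaining of single-linkage. We determine how many clusters the remedy requires. If clusters at scale $t$ must have diameter at most $ct$, then the number needed for $n$ points is $\exp(n^{\beta})$ in the worst case, where $\beta$ is of order $1/c$ for general metrics and $1/c^2$ for Euclidean data, in both cases up to a factor $\log c$. The lower bounds assume nothing about the clustering method. They also extend Matou\v{s}ek's lower bound for dimension reduction from $\ell_\infty^k$ to all injective metric spaces, with the same logarithmic loss. We then show that consistency costs much more. A sieving functor with subexponentially many clusters is single-linkage up to a change of scale, and if it is functorial only for injections, it approaches single-linkage on dense samples. With polynomially many clusters, it merges a planar grid into one cluster at a polylogarithmic scale. Finally, we prove a precise form of a conjecture of Culbertson, Guralnik and Stiller: a clustering domain has polynomially many clusters if and only if its injective envelopes have bounded dimension, if and only if it lies in one of Jardine and Sibson's classes $B_k$.
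\end{abstract}

\maketitle

\section{Introduction}

Single-linkage clustering is fast, stable and consistent across data sets. Its well-known defect is chaining: a cluster formed at scale $t$ from $n$ points may have diameter $(n-1)t$. Jardine and Sibson~\cite{js} argued that the way to reduce chaining while keeping the other properties is to let clusters overlap. In their model the clusters at each scale are the maximal cliques of a graph on the data. At the opposite extreme from single-linkage is the Rips method, whose clusters are the maximal sets of diameter at most $t$. It does not chain at all, but it can produce exponentially many clusters.

After Kleinberg's impossibility theorem~\cite{kleinberg}, Carlsson and M\'emoli~\cite{cm10,cm13} expressed consistency as functoriality, and characterized single-linkage among partition-based functors. Culbertson, Guralnik, Hansen and Stiller~\cite{cghs} showed that every non-trivial overlapping functor lies between Rips and single-linkage. Culbertson, Guralnik and Stiller~\cite{cgs} then developed the hierarchical theory. They called the resulting hierarchies \emph{sieves}, and constructed many functors from projections onto \emph{clustering domains}. Their paper ends by asking which of these methods can be computed efficiently. They conjecture informally that this requires thin injective envelopes, a hereditary property, and a restricted class of morphisms~\cite[Section 4.4]{cgs}.

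Behind that conjecture is a more basic question: can a sieve have both few clusters and little chaining? We measure chaining by the \emph{distortion} $c$. At scale $t$, every set of diameter at most $t$ must lie in a cluster, and every cluster must have diameter at most $ct$. Our main result, Theorem~\ref{thm:tradeoff}, bounds the number $N(n,c)$ of clusters per scale needed for the worst $n$-point metric space. For every $c\geq2$ and all large $n$,
\begin{displaymath}
	\exp\big(n^{\Omega(1/(c\log c))}\big)\leq N(n,c)\leq\exp\big(n^{O(1/c)}\big).
\end{displaymath}
For Euclidean data the same holds with $c^2$ in place of $c$. The upper bounds follow easily from known embeddings into $\ell_\infty^k$. The lower bounds are the new part, and they apply to every sieve, however it was produced.

We then turn to consistent methods, for which the obstruction is much stronger and appears already in dimension two. The table gives the worst-case distortion that can be achieved with polynomially many clusters.
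\begin{center}
\smallskip
\begin{tabular}{lll}
Requirement & Distortion & \\ \hline
none, Euclidean data & $(\log n)^{1/2+o(1)}$ & Theorem~\ref{thm:tradeoff}\\
none, general metrics & $(\log n)^{1+o(1)}$ & Theorem~\ref{thm:tradeoff}\\
stable, or functorial for injections & $\Omega(\sqrt n/\log^3n)$ & Corollary~\ref{cor:samples}\\
projection onto a clustering domain & $\Theta(n)$ & Theorem~\ref{thm:domains}\\
functorial for all maps & single-linkage only & Theorem~\ref{thm:unique}
\end{tabular}
\smallskip
\end{center}
In Section~\ref{sec:domains} we classify the clustering domains with polynomially many clusters. This proves the conjecture of~\cite{cgs}, with efficiency understood in that sense.

Several other lines of work are close to ours. Matou\v{s}ek~\cite{matousek} proved that embedding $n$-point metrics into normed spaces with distortion $c$ requires dimension $n^{\Omega(1/c)}$, by counting configurations in a normed space. A sieve has no such ambient space, and we use a different argument. It yields nearly the same bound for all injective targets (Corollary~\ref{cor:dimension}). Our averaging from one scale to the next follows an idea of Enflo~\cite{enflo}. McCabe~\cite{mccabe} studies the related problem of approximating the Rips filtration up to homotopy. His lower bounds are exponential for small approximation factors and superlinear for arbitrary ones. Mart\'inez-P\'erez~\cite{mp} showed that certain unchaining conditions make partition-based linkage methods unstable.

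\subsection{Weights and Sieves}
We write $[m]=\{1,\dots,m\}$. The letter $C$ denotes absolute constants, which may differ between occurrences. As in~\cite{cgs}, distinct points of a finite metric space may be at distance zero. In a graph, $x\sim y$ means that $x$ and $y$ are adjacent \emph{or equal}.

\begin{definition}
A \defn{weight} on a finite set $X$ is a symmetric function $u\colon X\times X\to\RR_{\geq0}$ vanishing on the diagonal. For $t\geq0$, the \defn{threshold graph} $G_t(u)$ has $x\sim y$ when $u(x,y)\leq t$. Its maximal cliques are the \defn{clusters of $u$ at scale $t$}. The \defn{size} $N(u)$ is the largest number of clusters at any one scale.
\end{definition}

Every sieve is the family of clusters of a unique weight~\cite[Section 2]{cgs}, so we identify sieves with weights. The total number of clusters at all scales is between $N(u)$ and $|X|^2N(u)$. Given $u$, they can be listed in time polynomial in $|X|$ and $N(u)$~\cite{tias}.

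\begin{definition}
A sieve $u$ on a metric space $(X,d)$ has \defn{distortion} at most $c$ if $u\leq d\leq cu$.
\end{definition}

\begin{example}
The Rips sieve is $u=d$. The single-linkage sieve is the weight $\sle_X$, where $\sle_X(x,y)$ is the infimum of the $s$ for which $x$ and $y$ are joined by a finite chain with steps of length at most $s$. We use this notation for infinite metric spaces as well. On $n\geq2$ points, $\sle_X$ has size at most $n$ and distortion at most $n-1$.
\end{example}

\section{Counting Clusters: Octahedra}

The size of a sieve is controlled by a single configuration.

\begin{definition}
A \defn{$k$-octahedron} in a graph $H$ consists of $k$ pairs $a_i\not\sim b_i$ such that $x\sim y$ whenever $x\in\{a_i,b_i\}$, $y\in\{a_j,b_j\}$ and $i\neq j$. We call the $a_ib_i$ \defn{opposite pairs}, and the other $2k(k-1)$ pairs \defn{cross pairs}. The largest $k$ for which $H$ contains a $k$-octahedron is denoted $\oct(H)$.
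\end{definition}

The $2k$ vertices of an octahedron are automatically distinct. Hence $\oct$ does not increase when we pull the relation $\sim$ back along an arbitrary map. The next lemma is known~\cite{balas-yu,fht}; we include the short proof.

\begin{lemma}\label{lem:count}
A graph $H$ on $n$ vertices has at least $2^{\oct(H)}$ and at most $n^{2\oct(H)}$ maximal cliques.
\end{lemma}
\begin{proof}
Choosing one vertex from each opposite pair of a $k$-octahedron gives $2^k$ cliques, no two of which lie in a common clique.

For the upper bound we use induction on $k=\oct(H)$. If $k=0$ then $H$ is complete. Otherwise order the vertices, and let $H_i$ be induced on $v_1,\dots,v_i$. Each maximal clique of $H_{i-1}$ extends to exactly one maximal clique of $H_i$. Any other maximal clique $Q$ of $H_i$ contains $v_i$, and there is a vertex $v_j\not\sim v_i$, with $j<i$, adjacent to all of $Q\setminus\{v_i\}$. Then $Q\setminus\{v_i\}$ is a maximal clique, possibly empty, among the common neighbors of $v_i$ and $v_j$ in $H_i$. These common neighbors contain no $k$-octahedron. So $H$ has at most $1+\binom n2n^{2k-2}\leq n^{2k}$ maximal cliques.
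\end{proof}

For a weight $u$ on $X$, let $\epsilon(X,u)$ be the set of pointwise minimal elements of
\begin{displaymath}
	P(X,u)=\{f\colon X\to\RR\mid f(x)+f(y)\geq u(x,y)\text{ for all }x,y\in X\},
\end{displaymath}
with the $\sup$-metric. It is a union of faces of the polyhedron $P(X,u)$. When $u$ is a metric, $\epsilon(X,u)$ is the \defn{injective envelope} of Isbell~\cite{isbell} and Dress~\cite{dress}, and it embeds isometrically in every injective metric space containing $(X,u)$; see~\cite{lang}. The following is a special case of Dress's criterion for the dimension of an envelope.

\begin{lemma}\label{lem:cube}
If $Y$ is the vertex set of a $k$-octahedron in $G_t(u)$, then $\epsilon(Y,u|_Y)$ contains a $k$-dimensional cube.
\end{lemma}
\begin{proof}
Put $f(a_i)=\frac12u(a_i,b_i)+s_i$ and $f(b_i)=\frac12u(a_i,b_i)-s_i$. For all small $s\in\RR^k$ the values of $f$ exceed $t/2$, so $f\in P(Y,u|_Y)$. It is minimal because every point belongs to a pair on which equality holds.
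\end{proof}

\section{Sieves of Bounded Distortion}\label{sec:distortion}

Suppose $H$ has no $k$-octahedron, and we are given $k$ pairs whose cross pairs are all adjacent. Then one of the $k$ pairs is adjacent too, and it may be twice as long as the cross pairs. We would like to repeat this step $\log_2c$ times. The difficulty is that we do not know which pair becomes adjacent. If we only track the density of non-adjacent pairs, that density is squared at every step. This turns out to be the right calculation for Euclidean data, but it loses too much in general. For general metrics we track the density of the largest clique in a block of points, which changes only by a small additive amount.

\subsection{Transversals}
Fix $m\geq2$. A \defn{block} in a set $V$ is a map $K\colon[m]\to V$, not necessarily injective. For a graph $H$ on $V$, put
\begin{displaymath}
	\omega_H(K)=\frac1m\max_Q\big|\{t\in[m]\mid K(t)\in Q\}\big|,
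\end{displaymath}
where $Q$ ranges over the cliques of $H$. Given blocks $K_1,\dots,K_m$ and a map $\tau\colon[m]\to[m]$, the \defn{transversal} $K_\tau$ is the block $t\mapsto K_t(\tau(t))$.

\begin{lemma}[Sampling]\label{lem:sampling}
There is a list $\T$ of $m^5$ maps $[m]\to[m]$ with the following property. For every $k\geq1$, every graph $H$ with $\oct(H)\leq k$, and all blocks $K_1,\dots,K_m$ in its vertex set,
\begin{displaymath}
	\avg_{\tau\in\T}\omega_H(K_\tau)\leq\avg_{t\in[m]}\omega_H(K_t)+3\sqrt{\frac{k\ln m}{m}}.
\end{displaymath}
\end{lemma}
\begin{proof}
Pulling $H$ back along $(t,i)\mapsto K_t(i)$ changes none of the values of $\omega_H$ in question. So we may assume that $H$ is a graph on $[m]^2$ and $K_t(i)=(t,i)$. By Lemma~\ref{lem:count} it has $M\leq m^{4k}$ maximal cliques.

First let $\tau$ be uniform among all $m^m$ maps. For a maximal clique $Q$, let $Z_Q$ be the fraction of $t$ with $(t,\tau(t))\in Q$. This is an average of $m$ independent indicators, and $\mathbb EZ_Q\leq\avg_t\omega_H(K_t)$. Hoeffding's lemma gives $\mathbb Ee^{\theta(Z_Q-\mathbb EZ_Q)}\leq e^{\theta^2/8m}$. Therefore
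\begin{displaymath}
	\mathbb E\max_Q(Z_Q-\mathbb EZ_Q)\leq\inf_{\theta>0}\Big(\frac{\ln M}{\theta}+\frac{\theta}{8m}\Big)=\sqrt{\frac{\ln M}{2m}}\leq\sqrt{\frac{2k\ln m}{m}}.
\end{displaymath}
As $\omega_H(K_\tau)=\max_QZ_Q$, we obtain $\mathbb E\,\omega_H(K_\tau)\leq\avg_t\omega_H(K_t)+\sqrt{2k\ln m/m}$.

Now draw the members of $\T$ independently and uniformly. For a fixed $H$, Hoeffding's inequality shows that the average of $\omega_H(K_\tau)$ over $\T$ exceeds its expectation by more than $m^{-1/2}$ with probability at most $e^{-2m^4}$. There are fewer than $2^{m^4}$ graphs on $[m]^2$, so one list works for all of them. Finally, $1+\sqrt{2k\ln m}\leq3\sqrt{k\ln m}$.
\end{proof}

The last paragraph of the proof is where we use that clusters are determined by a relation on pairs. It allows $\T$ to have polynomial length, and this keeps the construction below small.

\subsection{Lifting block systems}
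A \defn{block system} is a finite set $V$ with an indexed family $\K$ of blocks in $V$. Its \defn{graph} joins two vertices when they occur in a common block. Its \defn{degree} is the largest number of blocks in which one vertex occurs.

\begin{definition}[Lift]
Given $L\geq1$ and offsets $\lambda(K,t)\in\ZZ_L$ for $K\in\K$ and $t\in[m]$, the \defn{lift} of $(V,\K)$ has vertex set $V\times\ZZ_L$. It has one block for each triple $(K,w,\tau)\in\K\times\ZZ_L\times\T$, namely
\begin{displaymath}
	t\mapsto\big(K(\tau(t)),\;w+\lambda(K,t)\big).
\end{displaymath}
\end{definition}

Thus the new blocks are transversals of the $m$ copies $K\times\{w+\lambda(K,t)\}$ of $K$. Lifting multiplies the degree by at most $m^6$: if $(v,z)$ occurs in position $t$ of the block $(K,w,\tau)$, then $v$ occurs in $K$, and $w$ is determined by $z$, $K$ and $t$.

\begin{lemma}[Doubling]\label{lem:doubling}
Let $(V,\K)$ have degree at most $\Delta$, and let $a,b\in V$ be at distance at least $D$ in its graph, where $\Delta,D$ are positive integers. Choose the offsets independently and uniformly. With probability at least $1-(\Delta m^3)^{2D}/L$, the vertices $(a,z)$ and $(b,z)$ of the lift are at distance at least $2D$ for every $z\in\ZZ_L$.
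\end{lemma}
\begin{proof}
A path of length $r<2D$ from $(a,z)$ to $(b,z)$ gives vertices $a=v_0,\dots,v_r=b$ of $V$, blocks $K_i\in\K$ containing $v_{i-1}$ and $v_i$, and positions $t_i\neq t_i'$, such that
\begin{equation}\label{eq:closed}
	\sum_{i=1}^r\big(\lambda(K_i,t_i')-\lambda(K_i,t_i)\big)=0.
\end{equation}
There are at most $\sum_{r<2D}(\Delta m^3)^r\leq(\Delta m^3)^{2D}$ candidates for the data $(v_i,K_i,t_i,t_i')$. Fix one. A shortest walk from $a$ to $b$ through the blocks $K_1,\dots,K_r$ uses each block at most once, so at least $D$ of these blocks are distinct. Since $r<2D$, some block appears exactly once in the sequence. The left side of~\eqref{eq:closed} is then uniform in $\ZZ_L$, and it vanishes with probability $1/L$.
\end{proof}

\begin{theorem}[General Metrics]\label{thm:general}
For every $c\geq2$ and every integer $k\geq2$ there is a metric space with at most $(ck)^{Cc\log c}$ points on which every sieve of distortion at most $c$ has a $k$-octahedron in one of its threshold graphs.
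\end{theorem}
\begin{proof}
Let $T$ be the integer with $c<2^T\leq2c$, and let $m=(12T)^4k^2$. Since $\ln m<\sqrt m$, we have
\begin{equation}\label{eq:m}
	3T\sqrt{k\ln m/m}<\tfrac14.
\end{equation}
Start with $V_0=\{a,b\}$ and a single block that takes each value $m/2$ times. For $0\leq j<T$, let $(V_{j+1},\K_{j+1})$ be a lift of $(V_j,\K_j)$ with
\begin{displaymath}
	L=L_j=2T\,m^{(6j+3)2^{j+1}}.
\end{displaymath}
The degree of $(V_j,\K_j)$ is at most $m^{6j}$. Call a pair of the form $(a,z),(b,z)$ in $V_j=V_0\times\ZZ_{L_0}\times\dots\times\ZZ_{L_{j-1}}$ a \emph{root pair}, and call it \emph{long} if its distance in the graph of $(V_j,\K_j)$ is at least $2^j$. The root pair of $V_0$ is long. By Lemma~\ref{lem:doubling}, all the root pairs above a given long pair are long with probability at least $1-1/(2T)$. So we can choose the offsets at each stage in such a way that the fraction of long root pairs drops by at most $1/(2T)$. At least half of the root pairs of $V_T$ are then long.

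Let $X=V_T$, and let $d$ be the graph distance truncated at $2^T$. Then
\begin{displaymath}
	|X|\leq2(2T)^Tm^{12T2^T}\leq m^{13T2^T}\leq(ck)^{Cc\log c}.
\end{displaymath}
Let $u\leq d\leq cu$, put $H=G_1(u)$, and suppose that $\oct(H)\leq k$. Every block of $\K_T$ lies in a clique of $H$, and no long root pair is adjacent in $H$.

For $K\in\K_j$ and $z\in\ZZ_{L_j}\times\dots\times\ZZ_{L_{T-1}}$, the copy $K\times\{z\}$ is a block in $X$. Let $\alpha_j$ be the average of $\omega_H(K\times\{z\})$ over all such $K$ and $z$. Then $\alpha_T=1$. Also $\alpha_0\leq\frac34$, because the initial block has $\omega_H=\frac12$ on every long root pair.

Fix $K\in\K_j$, $w\in\ZZ_{L_j}$ and $z'\in\ZZ_{L_{j+1}}\times\dots\times\ZZ_{L_{T-1}}$. The blocks $(K,w,\tau)\times\{z'\}$, for $\tau\in\T$, are the transversals of the blocks $K\times\{(w+\lambda(K,t),z')\}$, for $t\in[m]$. Apply Lemma~\ref{lem:sampling} and average over $K$, $w$ and $z'$. For each $K$ and $t$, the element $w+\lambda(K,t)$ is uniform when $w$ is, so
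\begin{displaymath}
	\alpha_{j+1}\leq\alpha_j+3\sqrt{k\ln m/m}.
\end{displaymath}
By~\eqref{eq:m} this gives $\alpha_T<1$, a contradiction.
\end{proof}

\subsection{Euclidean data}
In Euclidean space, nearly orthogonal diameters of a sphere form an octahedron whose opposite pairs are about $\sqrt2$ times as long as its cross pairs.

\begin{theorem}[Euclidean Metrics]\label{thm:euclid}
For every $c\geq2$ and every integer $k\geq2$ there is a set of at most $k^{Cc^2\log c}$ points in a Euclidean space on which every sieve of distortion at most $c$ has a $k$-octahedron in one of its threshold graphs.
\end{theorem}
\begin{proof}
Put $\rho_j=2^{-j/2}$. Let $T$ be the least integer with $\rho:=\rho_T<1/(8c)$, so that $2^T\leq128c^2$. Let $p=\lceil512c^2\ln2k\rceil$, and let $X$ be a maximal $\rho$-separated subset of the ball of radius $2$ about the origin of $\RR^p$. Comparing volumes gives $|X|\leq(5/\rho)^p\leq k^{Cc^2\log c}$.

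Let $u$ have distortion at most $c$, and suppose that $G_{6\rho}(u)$ has no $k$-octahedron. Pull its relation $\sim$ back to $\RR^p$ along a measurable nearest-point map. The resulting relation has no $k$-octahedron either. For $|x|,|y|\leq2$ it satisfies
\begin{displaymath}
	|x-y|\leq4\rho\;\Rightarrow\;x\sim y\;\Rightarrow\;|x-y|\leq6c\rho+2\rho<1.
\end{displaymath}

Let $z,g,g'$ be independent centered Gaussian vectors with covariance $I/p$. Write $z_j=(1-\rho_j^2)^{1/2}z$, and define
\begin{displaymath}
	q_j=\Pr\big[z_j+\rho_jg\not\sim z_j-\rho_jg\big].
\end{displaymath}
Chebyshev's inequality for $|g|^2$ gives $q_0\geq\Pr[\frac12\leq|g|\leq2]\geq\frac12$. Gaussian concentration gives $\Pr[|g|>2]\leq e^{-p/2}$. As both points $z_T\pm\rho g$ are distributed like $g$, we get $q_T\leq3e^{-p/2}$.

We claim that $q_{j+1}\geq q_j^2/(2k^2)$. Fix $z$, and let $A$ be the set of $g$ for which $z_j+\rho_jg\not\sim z_j-\rho_jg$. Note that $A=-A$. If $\Pr[A]>0$, draw $g_1,\dots,g_k$ independently from the Gaussian conditioned on $A$. The $k$ pairs $z_j\pm\rho_jg_i$ do not form an octahedron, so one of their cross pairs is non-adjacent. There are fewer than $2k^2$ cross pairs, and all have the same distribution. Hence
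\begin{displaymath}
	\Pr\big[z_j+\rho_jg\not\sim z_j+\rho_jg'\;\big|\;z\big]\geq\Pr[A]^2/(2k^2).
\end{displaymath}
The two vectors on the left are jointly Gaussian, with correlation $1-\rho_j^2=1-2\rho_{j+1}^2$ in each coordinate. So they have the same joint law as $z_{j+1}\pm\rho_{j+1}g$. Averaging over $z$ and applying Jensen's inequality proves the claim.

By the claim, $q_T/(2k^2)\geq(q_0/(2k^2))^{2^T}\geq(2k)^{-256c^2}\geq e^{-p/2}$. Thus $q_T\geq8e^{-p/2}$, a contradiction.
\end{proof}

\subsection{The trade-off}
For the upper bounds we round an embedding to a dyadic grid. Similar roundings are used for Rips filtrations in~\cite{ckr}.

\begin{proposition}\label{prop:grid}
If an $n$-point metric space embeds in $\ell_\infty^k$ with distortion $c$, then it has a sieve of distortion at most $4c$ and size at most $2^kn$.
\end{proposition}
\begin{proof}
Scale the embedding $f$ so that $d(x,y)/c\leq\|f(x)-f(y)\|\leq d(x,y)$. For $j\in\ZZ$, write $x\sim_jy$ if $\lfloor2^{-j}f_i(x)\rfloor$ and $\lfloor2^{-j}f_i(y)\rfloor$ differ by at most $1$ for every coordinate $i$. These relations increase with $j$, and
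\begin{displaymath}
	\|f(x)-f(y)\|\leq2^j\;\Rightarrow\;x\sim_jy\;\Rightarrow\;\|f(x)-f(y)\|<2^{j+1}.
\end{displaymath}
So $u(x,y)=\inf\{2^{j-1}\mid x\sim_jy\}$ satisfies $u\leq d\leq4cu$. A maximal clique of $\sim_j$ is the preimage of a cube that is two cells wide, and each point lies in $2^k$ such cubes. At scale $0$ the clusters form a partition.
\end{proof}

We use three known embeddings of an $n$-point metric space into $\ell_\infty^k$.
\begin{enumerate}
	\item[(E1)] For every integer $q\geq2$ there is one with distortion $2q-1$ and with $k=O(qn^{1/q}\log n)$~\cite{matousek}.
	\item[(E2)] There is one with distortion $O(\log n)$ and $k=O(\log n)$~\cite{abn}.
	\item[(E3)] For Euclidean data and $c\geq1$ there is one with distortion $c$ and with $k=\lceil12n^{16/c^2}\ln n\rceil$.
\end{enumerate}
The last is the standard Gaussian projection. If $k\geq n$, use the isometric embedding in $\ell_\infty^n$. Otherwise take $k$ independent standard Gaussian functionals. On a unit vector, each exceeds $4\sqrt{\ln n}$ in absolute value with probability at most $2n^{-8}$, and exceeds $4\sqrt{\ln n}/c$ with probability at least $\frac14n^{-16/c^2}$. A union bound over the pairs of points gives (E3).

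Let $N(n,c)$ be the least number such that every metric space with at most $n$ points has a sieve of distortion at most $c$ and size at most $N(n,c)$. Define $N_2(n,c)$ in the same way for subsets of Euclidean spaces.

\begin{theorem}[Size versus Distortion]\label{thm:tradeoff}
There is an absolute constant $C$ such that, for every $c\geq2$ and all sufficiently large $n$,
\begin{displaymath}
	n^{1/(Cc\log c)}\leq\log N(n,c)\leq n^{C/c},\qquad
	n^{1/(Cc^2\log c)}\leq\log N_2(n,c)\leq n^{C/c^2}.
\end{displaymath}
Moreover, fix a sufficiently large $A$. The least $c$ with $N(n,c)\leq n^A$ is $O(\log n)$ and $\Omega(\log n/(\log\log n)^2)$. The least $c$ with $N_2(n,c)\leq n^A$ is $O(\sqrt{\log n})$ and $\Omega(\sqrt{\log n}/\log\log n)$.
\end{theorem}
\begin{proof}
For the displayed lower bounds, take the largest $k$ for which Theorem~\ref{thm:general} or Theorem~\ref{thm:euclid} guarantees at most $n$ points, and apply Lemma~\ref{lem:count}. For the upper bounds, combine Proposition~\ref{prop:grid} with (E1) or (E3) when $c\geq12$. When $c<12$, use the Rips sieve, whose size is at most $2^n$.

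For the remaining lower bounds take $k=\lceil A\log_2n\rceil+1$, so that $2^k>n^A$. The spaces in the two theorems have at most $n$ points when $c$ is a small constant multiple of $\log n/(\log\log n)^2$ or of $\sqrt{\log n}/\log\log n$, respectively. The remaining upper bounds follow from Proposition~\ref{prop:grid}, using (E2), or (E3) with $c=\sqrt{\ln n}$. In both cases the dimension is $O(\log n)$.
\end{proof}

The same spaces obstruct dimension reduction in all injective metric spaces. These include, for instance, $\ell_\infty$-products of finite trees of arbitrary degree.

\begin{corollary}\label{cor:dimension}
For every $c\geq2$ and all large $n$ there is a metric space with at most $n$ points that does not embed with distortion $c$ in any injective metric space of topological dimension less than $n^{1/(Cc\log c)}$. There is a Euclidean example with the bound $n^{1/(Cc^2\log c)}$. Both exponents are optimal up to a factor $O(\log c)$.
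\end{corollary}
\begin{proof}
After rescaling, the metric induced by an embedding is a sieve of distortion at most $c$. It has a $k$-octahedron, with $k$ as in the first part of the previous proof. The target contains the injective envelope of that octahedron, and hence a $k$-dimensional cube by Lemma~\ref{lem:cube}. Optimality follows from (E1) and (E3), since $\ell_\infty^k$ is injective.
\end{proof}

\section{Sieving Functors with Few Clusters}\label{sec:functors}

The spaces of Section~\ref{sec:distortion} are high-dimensional, as they must be: by Proposition~\ref{prop:grid}, every planar set has a sieve of bounded distortion and linear size. That sieve depends on the choice of a grid. We now show that nothing like it can be chosen consistently.

\begin{definition}
A \defn{method} $\F$ assigns a sieve $\F_X$ to every finite metric space $X$, compatibly with isometries. It is a \defn{sieving functor on $\mets$} if
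\begin{displaymath}
	\F_Y(f(x),f(y))\leq\F_X(x,y)
\end{displaymath}
for every non-expansive map $f\colon X\to Y$. It is a \defn{sieving functor on $\meti$} if this holds for the injective such maps. Put $N_\F(n)=\max_{|X|\leq n}N(\F_X)$. We call $\F$ \defn{exponential} if $N_\F(n)\geq2^{\gamma n}$ for some $\gamma>0$ and all large $n$.
\end{definition}

For a graph $G$ and $s\geq0$, let $sG$ be its vertex set with $s$ times the graph distance. Vertices in different components are given graph distance equal to the number of vertices. Let $P_L$ be the path with vertices $0,\dots,L$.

\subsection{Single-linkage as the only limit}

\begin{lemma}\label{lem:gadget}
For all $L\geq1$ and $r\geq2$ there is a connected graph with at most $2^rL$ vertices that contains $2^{r-1}$ pairs, each at distance at least $L+1$, whose cross pairs are at distance exactly $L$.
\end{lemma}
\begin{proof}
Start with the vertices $\sigma\in\{\pm1\}^r$. If $L$ is odd, join $\sigma$ to $\sigma'$ whenever $\sigma'\neq\pm\sigma$. If $L$ is even, add vertices $(i,\pm1)$ for $i\in[r]$ instead, and join $\sigma$ to every $(i,\sigma_i)$. In both cases attach a path of length $\lfloor(L-1)/2\rfloor$ to each $\sigma$. Pair the far end of the path at $\sigma$ with the far end of the path at $-\sigma$.
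\end{proof}

Part (1) below is the uniqueness theorem of Carlsson and M\'emoli~\cite{cm10,cm13}, with the assumption that clusters are disjoint replaced by a weak bound on their number. In part (2) distinct points of $M$ are at positive distance, and we put $\varphi(s)=\varphi(0)$ for $s<0$.

\begin{theorem}[Uniqueness of Single-Linkage]\label{thm:unique}
Let $\F$ be a method that is not exponential.
\begin{enumerate}
	\item If $\F$ is a sieving functor on $\mets$, there is a non-decreasing function $\varphi$ such that $\F_X(x,y)=\varphi(\sle_X(x,y))$ for all $X$ and all distinct $x,y\in X$.
	\item If $\F$ is a sieving functor on $\meti$, there is a non-decreasing function $\varphi$ with the following property. For every compact metric space $M$ without isolated points and every $\eta>0$, there is a $\delta>0$ such that
	\begin{displaymath}
		\varphi(\sle_M(x,y)-\eta)\leq\F_X(x,y)\leq\varphi(\sle_M(x,y)+\eta)+\eta
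	\end{displaymath}
	for every finite $\delta$-dense $X\subseteq M$ and all distinct $x,y\in X$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $\varphi(s)=\F_{sP_1}(0,1)$. Fix $s$, and put $\psi(L)=\F_{sP_L}(0,L)$. Let $x,y$ be vertices of a connected graph $G$. If $d_G(x,y)=L$, a shortest path gives a non-expansive map $sP_L\to sG$, so $\F_{sG}(x,y)\leq\psi(L)$. If $d_G(x,y)\geq L$, the map $v\mapsto\min\{d_G(x,v),L\}$ shows that $\F_{sG}(x,y)\geq\psi(L)$. In particular $\psi$ is non-decreasing.

Suppose $\psi(L)<t<\psi(L+1)$ for some $L\geq1$. On the graphs of Lemma~\ref{lem:gadget}, the sieve $\F_{sG}$ then has a $2^{r-1}$-octahedron at scale $t$. So $N_\F(2^rL)\geq2^{2^{r-1}}$ for all $r\geq2$, and $\F$ is exponential. We conclude that $\psi(L)=\varphi(s)$ for all $L\geq1$.

Now let $s=\sle_X(x,y)$. A chain from $x$ to $y$ gives a non-expansive map $sP_L\to X$, so $\F_X(x,y)\leq\varphi(s)$. Conversely, send the points reachable from $x$ by steps shorter than $s$ to $0$, and all others to $1$. This is a non-expansive map $X\to sP_1$, so $\F_X(x,y)\geq\varphi(s)$.

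(2) For $m\geq2$, let $X^{(m)}$ be the set $X\times[m]$, in which distinct points $(x,i)$ and $(y,j)$ are at distance $d(x,y)+1/m$. Permuting the copies of any one point is an isometry. The inclusions $X^{(m)}\to X^{(m+1)}$ are non-expansive, so the non-increasing limit
\begin{displaymath}
	\overline\F_X(x,y)=\lim_{m\to\infty}\F_{X^{(m)}}\big((x,1),(y,2)\big)
\end{displaymath}
exists. Any non-expansive $f\colon X\to Y$ is covered by a non-expansive injection $X^{(m)}\to Y^{(m|X|)}$ that sends $(x,1)$ to $(f(x),1)$ and $(y,2)$ to $(f(y),2)$. Hence $\overline\F_Y(f(x),f(y))\leq\overline\F_X(x,y)$, whether or not $f$ is injective.

Define $\varphi$ and $\psi$ as in (1), using $\overline\F$. Suppose $\psi(L)<t<\psi(L+1)$, and choose $m$ so that $\F$ is at most $t$ between the ends of $(sP_L)^{(m)}$. Let $G$ be a graph from Lemma~\ref{lem:gadget}, and take one copy in $(sG)^{(m)}$ of each paired vertex. Each cross pair forms the ends of a copy of $(sP_L)^{(m)}$, so $\F$ is at most $t$ on it. On each opposite pair $\F$ is at least $\overline\F_{sG}$, which is at least $\psi(L+1)>t$. Since $m$ does not depend on $r$, the method $\F$ is again exponential. Therefore
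\begin{equation}\label{eq:path}
	\overline\F_{sP_L}(0,L)=\varphi(s)\qquad\text{for all }s\geq0,\ L\geq1.
\end{equation}

For the lower bound, put $s=\max\{\sle_M(x,y)-\eta,0\}$. The points of $X$ reachable from $x$ by steps of length at most $s$ do not include $y$, and they are at distance more than $s$ from the other points. For large $m$ this gives a non-expansive injection $X\to(sP_1)^{(m)}$ sending $x$ and $y$ to opposite ends. So $\F_X(x,y)\geq\varphi(s)$.

For the upper bound, fix a finite $\eta/4$-dense subset of $M$, and let $L-1$ be its cardinality. Given $x,y$, let $s$ be the multiple of $\eta/2$ with $\eta/2<s-\sle_M(x,y)\leq\eta$. Only finitely many values of $s$ occur. Take a chain from $x$ to $y$ in $M$ with steps at most $s-\eta/2$. Move its interior points to the fixed subset, remove loops, and repeat points if necessary. This gives a chain $x=p_0,\dots,p_L=y$ with steps at most $s$.

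By~\eqref{eq:path} there is an $m$, independent of $x$ and $y$, for which $\F$ is at most $\varphi(s)+\eta$ between the ends of $(sP_L)^{(m)}$. Since $M$ is compact without isolated points, for small $\delta$ every ball of radius $1/(2m)$ contains at least $(L+1)m$ points of any $\delta$-dense set $X$. Send $(0,1)$ to $x$ and $(L,2)$ to $y$. Send each remaining $(i,j)$ to a point of $X$, not yet used, within $1/(2m)$ of $p_i$. This is a non-expansive injection $(sP_L)^{(m)}\to X$, so $\F_X(x,y)\leq\varphi(s)+\eta$.
\end{proof}

\begin{remark}
The sieving functors of~\cite{cgs} are defined on all weights. Part (1) holds for them by the same proof. Given $(X,u)$, replace $sG$ by the weight that equals $s$ on the edges of $G$ and $\max u$ on the non-edges.
\end{remark}

\subsection{The rate of collapse}
Theorem~\ref{thm:unique}(2) gives no bound on the sample size, so a method might still resist chaining on samples of any realistic size. In dimension at least two, rotations rule this out. We use the familiar fact that the vertices of a regular $2k$-gon form a $k$-octahedron at a scale just below their diameter; see, for example,~\cite{cdeg}.

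\begin{definition}
Let $\Lambda\geq1$. A method is \defn{$\Lambda$-stable} if
\begin{displaymath}
	\|\F_{(X,d)}-\F_{(X,d')}\|_\infty\leq\Lambda\|d-d'\|_\infty
\end{displaymath}
for any two metrics on the same set. Give the unit sphere $S^2$ its geodesic metric. A finite set $X\subset S^2$ is \defn{$h$-uniform} if the uniform measure on $X$ can be coupled with normalized area so that coupled points are within distance $h$.
\end{definition}

The sphere can be partitioned into $n\geq2$ sets of equal area and Euclidean diameter at most $7/\sqrt n$~\cite{rsz}. So there are $h$-uniform sets of $n$ points with $h=11/\sqrt n$. Every point of $S^2$ is within $h$ of an $h$-uniform set. In the next proposition the bound on the size concerns only the one data set $X$.

\begin{proposition}\label{prop:stable}
Let $\F$ be $\Lambda$-stable, and let $X\subset S^2$ be $h$-uniform with $h\leq\frac12$. Suppose that $\F_X\leq d$ and $N(\F_X)<2^k$ for an integer $k\geq2$. Then $X$ is a single cluster at scale $C\Lambda k^2h\log(1/h)$.
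\end{proposition}
\begin{proof}
We first show that, for points $x\neq y$ and $x'\neq y'$ of $X$,
\begin{equation}\label{eq:symmetry}
	|d(x,y)-d(x',y')|\leq2h\;\Rightarrow\;|\F_X(x,y)-\F_X(x',y')|\leq20\Lambda h.
\end{equation}
Take a rotation $\rho$ with $\rho x=x'$ and $d(\rho y,y')\leq2h$. Composing the couplings for $\rho X$ and $X$ gives a doubly stochastic matrix. By Birkhoff's theorem there is a permutation $\pi$ of $X$ with $d(\pi z,\rho z)\leq2h$ for all $z$. Exchange the values $\pi x$ and $x'$, which raises this bound to at most $4h$. Then exchange the values $\pi y$ and $y'$, which raises it to at most $10h$. Now $\pi x=x'$, $\pi y=y'$, and the metric $\pi^*d$ is within $20h$ of $d$. As $\pi$ is an isometry from $(X,\pi^*d)$ to $(X,d)$, stability gives~\eqref{eq:symmetry}.

Put $\psi(r)=\max\{\F_X(x,y)\mid d(x,y)\leq r\}$. We claim that
\begin{equation}\label{eq:step}
	\psi(r)\leq\psi\big((1-k^{-2})r+2h\big)+20\Lambda h.
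\end{equation}
Let $\ell=d(x,y)\leq r$. We may assume that $\ell>2h$. Inscribe a regular $2k$-gon in a circle of spherical radius $\ell/2$. Its opposite vertices are at distance $\ell$. Any other two are at a distance $\ell'$ with $\sin(\ell'/2)\leq\sin(\ell/2)\cos(\pi/2k)$. By concavity of the sine,
\begin{displaymath}
	\ell'\leq\ell\cos(\pi/2k)\leq(1-k^{-2})r.
\end{displaymath}
Move each vertex by at most $h$ to a point of $X$. On all cross pairs, $\F_X$ is at most $t=\psi((1-k^{-2})r+2h)$. By Lemma~\ref{lem:count}, $G_t(\F_X)$ has no $k$-octahedron, so $\F_X(x',y')\leq t$ for some opposite pair $x',y'$. This pair has distance within $2h$ of $\ell$, and~\eqref{eq:symmetry} proves the claim.

Start from $r=\pi$ and apply~\eqref{eq:step} $J=\lceil k^2\ln(\pi/h)\rceil$ times. The argument of $\psi$ is then at most $\pi e^{-J/k^2}+2k^2h\leq3k^2h$. Since $\psi(r)\leq r$, we obtain $\psi(\pi)\leq3k^2h+20J\Lambda h$.
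\end{proof}

A functor need not be stable, but at each scale it determines a stable method. This lets us apply the proposition to all functors.

\begin{theorem}[Collapse of Grids]\label{thm:collapse}
Let $\F$ be a sieving functor on $\meti$ with $\F_X\leq d$ for all $(X,d)$. Suppose $N_\F(R^2)<2^k$ for integers $R,k\geq2$. Let $f\colon[R]^2\to Y$ be an injection into a finite metric space that sends lattice neighbors to points at distance at most $\delta$. Then the image of $f$ lies in a single cluster of $\F_Y$ at scale $Ck^2\delta\log R$.
\end{theorem}
\begin{proof}
The image has diameter at most $2R\delta$, so we may assume that $R\geq22$. Fix $s\geq0$. For a finite metric space $(Z,d)$ put
\begin{displaymath}
	\F'_Z(x,y)=\min\{r\geq0\mid\F_{sG_r(d)}(x,y)\leq s\}.
\end{displaymath}
By functoriality, the condition is preserved when edges are added to $G_r(d)$. It holds for $r=d(x,y)$, so $\F'_Z\leq d$. If $\|d-d'\|_\infty\leq\eta$ then $G_r(d)\subseteq G_{r+\eta}(d')$, so $\F'$ is a $1$-stable method. Also $G_r(\F'_Z)=G_s(\F_{sG_r(d)})$, so $N_{\F'}\leq N_\F$.

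Let $X\subset S^2$ be $h$-uniform with $R^2$ points and $h=11/R$. Proposition~\ref{prop:stable} gives an $r=O(k^2h\log R)$, independent of $s$, with $\F'_X\leq r$. We may take $r\geq2h$, so that the graph $G=G_r(d)$ on $X$ is connected. We have shown that $\F_{sG}\leq s$ for every $s$.

It remains to map $G$ to the grid. There is a Lipschitz map $g\colon S^2\to[0,1]^2$ that carries normalized area to Lebesgue measure. To obtain one, fold the sphere onto a hemisphere and apply Lambert's equal-area projection onto a disc. Then map the disc to a square by sending the point with polar coordinates $(a,\theta)$, $|\theta|\leq\pi/4$, to $(a,4a\theta/\pi)$, extending by symmetry and rescaling.

Through $g$, the uniform measure on $X$ is coupled with the uniform measure on the $R^2$ cells of side $1/R$ in the square. Birkhoff's theorem gives a bijection $\beta\colon X\to[R]^2$ such that the cell $\beta(x)$ is within $O(h)$ of $g(x)$. So adjacent vertices of $G$ go to lattice points at distance $O(Rr)=O(k^2\log R)$. Since $G$ is connected, $f\circ\beta\colon sG\to Y$ is a non-expansive injection for some $s=O(k^2\delta\log R)$. Functoriality completes the proof.
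\end{proof}

\begin{corollary}\label{cor:samples}
Let $\F$ be a method with $\F_X\leq d$ for all $(X,d)$, and with $N_\F$ bounded by a polynomial.
\begin{enumerate}
	\item If $\F$ is $\Lambda$-stable for some $\Lambda$, or is a sieving functor on $\meti$, then its worst-case distortion on at most $n$ points is $\Omega(\sqrt n/\log^3n)$.
	\item If $\F$ is a sieving functor on $\meti$ and $D\geq2$ is fixed, then $n$ independent uniform points in $[0,1]^D$ form a single cluster at scale $O\big((\log n/n)^{1/D}\log^3n\big)$, with probability tending to $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may take $k=O(\log n)$. For (1), apply Proposition~\ref{prop:stable} with $h=11/\sqrt n$, or Theorem~\ref{thm:collapse} to the planar grid with $R=\lfloor\sqrt n\rfloor$.

For (2), let $R=\lfloor(n/(2\ln n))^{1/D}\rfloor$ and divide the cube into cells indexed by $[R]^D$. With probability at least $1-1/n$, every cell contains a sample point. Two points in the same cell are at distance $O(1/R)$, and $\F_X\leq d$. So consider points $x,y$ in different cells, whose indices differ most in, say, the first coordinate. Both cells lie on a surface $(i,j)\mapsto(i,j,\gamma_3(i),\dots,\gamma_D(i))$, where the maps $\gamma_l\colon[R]\to[R]$ are $1$-Lipschitz. Choose one sample point in each cell of the surface, including $x$ and $y$, and apply Theorem~\ref{thm:collapse} with $\delta=O(1/R)$.
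\end{proof}

Single-linkage merges the same sample at a scale of order $(\log n/n)^{1/D}$~\cite{penrose}. So on such data, polynomially many overlapping clusters can delay the collapse by at most a factor $O(\log^3n)$.

\section{Clustering Domains and Injective Envelopes}\label{sec:domains}

\subsection{Domains with few clusters}
We recall the definition from~\cite{cgs}, where the class of base maps may be all maps, the injections, or the surjections.

\begin{definition}
A \defn{clustering domain} $\dom$ assigns to each finite set $X$ a set $\dom_X$ of weights, subject to two conditions. First, $\dom$ is closed under pullback along the base maps. Second, for every weight $w$ on $X$ there is a largest member of $\dom_X$ below $w$, called the \defn{projection} of $w$.
\end{definition}

Taking $w=0$ shows that $0\in\dom_X$. Taking $w=\max\{u,v\}$ shows that $\dom_X$ is closed under finite maxima. The basic examples over injections are due to Jardine and Sibson~\cite{js}.

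\begin{definition}
For $k\geq1$, the class $\bk k$ consists of the weights whose maximum on every set of $k+2$ points is attained by at least two pairs. Thus $\bk1$ is the class of ultrametrics.
\end{definition}

\begin{lemma}\label{lem:bk}
Let $u\in\bk k$ be a weight on a set $X$ of $n$ points. Then distinct clusters at the same scale share fewer than $k$ points, $N(u)\leq n^k$, and $\dim\epsilon(X,u)\leq k$.
\end{lemma}
\begin{proof}
The first assertion is from~\cite{js}. Two distinct maximal cliques contain points $a\not\sim b$, one in each. Together with $k$ common points, these would form a set on which only $ab$ attains the maximum. It follows that a cluster with at least $k$ points is determined by any $k$ of them. So $N(u)\leq\sum_{j=1}^k\binom nj\leq n^k$.

For $f\in\epsilon(X,u)$, consider the graph, with loops allowed, of the pairs with $f(x)+f(y)=u(x,y)$. By minimality every vertex lies on an edge. The corresponding linear equations leave one degree of freedom for each bipartite component, and none for the other components. So the smallest face of $P(X,u)$ containing $f$ has dimension equal to the number of bipartite components.

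Suppose there are $k+1$ of them. Choose an edge $a_ib_i$ in each, for $0\leq i\leq k$, labeled so that $f(a_i)\leq f(b_i)$ and $f(a_i)\leq f(a_0)$ for all $i$. Let $xy$ be any pair of distinct points of $\{b_0,a_0,\dots,a_k\}$ other than $a_0b_0$. Then $x$ and $y$ lie in different components, so
\begin{displaymath}
	u(x,y)<f(x)+f(y)\leq f(a_0)+f(b_0)=u(a_0,b_0).
\end{displaymath}
This contradicts $u\in\bk k$.
\end{proof}

\begin{theorem}[Classification]\label{thm:domains}
For a clustering domain $\dom$ over injections, or over all maps, the following are equivalent:
\begin{enumerate}
	\item $N(u)$ is bounded by a polynomial in $|X|$, for all $X$ and $u\in\dom_X$;
	\item $\dim\epsilon(X,u)$ is bounded, for all $X$ and $u\in\dom_X$;
	\item some finite graph is not a threshold graph of any member of $\dom$;
	\item $\dom\subseteq\bk k$ for some $k$.
\end{enumerate}
If $\dom\subseteq\bk k$, the projection of the metric space $\{1,\dots,n\}\subset\RR$ has distortion at least $(n-1)/k$.
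\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bk}, (4) implies (1) and (2). By Lemmas~\ref{lem:count} and~\ref{lem:cube}, each of (1) and (2) excludes the graph of a large octahedron, and so implies (3).

Suppose (4) fails, and fix $k$. By restriction, $\dom$ contains a weight $u$ on $k+2$ points whose maximum is attained by just one pair $ab$. Let $t$ be its largest value on the other pairs. Let $\Gamma$ be any graph on these points. For each non-edge of $\Gamma$, relabel $u$ so that $ab$ becomes that non-edge. The maximum $w$ of these weights and $0$ belongs to $\dom$, and $G_t(w)=\Gamma$. Since $k$ was arbitrary and $\dom$ is closed under restriction, (3) fails.

For the last assertion, every run of at most $k+1$ consecutive integers lies in a cluster of the projection at scale $k$. Successive runs of length $k+1$ share $k$ points, so by Lemma~\ref{lem:bk} these clusters coincide.
\end{proof}

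Thus a domain that fails the conditions realizes every graph, just as the Rips sieve does. The next result shows that injections are the only one of the three classes of base maps that leaves room for tractable overlaps.

\begin{proposition}\label{prop:surjective}
Let $\dom$ be a clustering domain over surjections, or over all maps. Either $\dom$ consists of ultrametrics, or there is an integer $p$ such that, for every $k$, $\dom$ contains a weight of size at least $2^k$ on $pk$ points.
\end{proposition}
\begin{proof}
Suppose $u\in\dom_Y$ satisfies $u(a,b)>t=\max\{u(a,z),u(z,b)\}$. For $i\in[k]$ define a surjection $f_i\colon Y\times[k]\to Y$ by $f_i(y,i)=y$, and $f_i(y,j)=z$ for $j\neq i$. Then $w=\max_if_i^*u$ belongs to $\dom$, and the pairs $(a,i),(b,i)$ form a $k$-octahedron in $G_t(w)$.
\end{proof}

\begin{example}[$A^m$-spaces]
Let $m\geq3$. A metric $d$ is an $A^m$-metric~\cite{cgs} if
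\begin{equation}\label{eq:am}
	d(y,z)\leq\max_{v\in S}d(x,v)\qquad\text{for every $m$-point set $S$ and all }x,y,z\in S.
\end{equation}
That paper asks about their envelopes and for a projection algorithm. Every point of $S$ belongs to a pair of maximal distance, so $d\in\bk{m-2}$. By Lemma~\ref{lem:bk}, the envelope has dimension at most $m-2$ and the sieve has size at most $n^{m-2}$.

The projection of $w$ is the largest weight below $w$ that satisfies~\eqref{eq:am} and the triangle inequality. In each of these constraints the right side is non-decreasing and at least as large as each of its arguments. Knuth's extension of Dijkstra's algorithm~\cite{knuth} finds the largest solution of such a system in time polynomial in its size. So for fixed $m$ the whole method runs in polynomial time, although by Theorem~\ref{thm:domains} its distortion is linear.
\end{example}

\subsection{Discussion: what overlaps can achieve}
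Theorem~\ref{thm:domains} and Proposition~\ref{prop:surjective} confirm the picture suggested in~\cite{cgs}. A domain with polynomially many clusters that goes beyond dendrograms must be taken over injections. It is then hereditary, and for such domains thin envelopes are both necessary and sufficient. However, all of these domains chain linearly. The earlier sections show that giving up the projection property, or even consistency altogether, does not bring bounded distortion within reach.

These conclusions depend on Jardine and Sibson's requirement that clusters be the maximal cliques of a relation. Without it, the cover by the $n$ balls of radius $t$ is functorial and has clusters of diameter at most $2t$.

Two gaps remain. We do not know whether the factor $\log c$ in Theorem~\ref{thm:tradeoff} is necessary. We also do not know whether a sieving functor on $\meti$ with polynomially many clusters can have sublinear distortion on all metric spaces. By Corollary~\ref{cor:samples}, the best exponent lies between $\frac12$ and $1$.

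\begin{thebibliography}{99}

\bibitem{abn} I.~Abraham, Y.~Bartal and O.~Neiman, Advances in metric embedding theory, \emph{Adv. Math.} 228 (2011), 3026--3126.

\bibitem{balas-yu} E.~Balas and C.~S.~Yu, On graphs with polynomially solvable maximum-weight clique problem, \emph{Networks} 19 (1989), 247--253.

\bibitem{cm10} G.~Carlsson and F.~M\'emoli, Characterization, stability and convergence of hierarchical clustering methods, \emph{J. Mach. Learn. Res.} 11 (2010), 1425--1470.

\bibitem{cm13} G.~Carlsson and F.~M\'emoli, Classifying clustering schemes, \emph{Found. Comput. Math.} 13 (2013), 221--252.

\bibitem{cdeg} E.~W.~Chambers, V.~de~Silva, J.~Erickson and R.~Ghrist, Vietoris--Rips complexes of planar point sets, \emph{Discrete Comput. Geom.} 44 (2010), 75--90.

\bibitem{ckr} A.~Choudhary, M.~Kerber and S.~Raghvendra, Improved approximate Rips filtrations with shifted integer lattices, in \emph{Proc. 25th European Symposium on Algorithms}, 2017.

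\bibitem{cghs} J.~Culbertson, D.~P.~Guralnik, J.~Hansen and P.~F.~Stiller, Consistency constraints for overlapping data clustering, arXiv:1608.04331.

\bibitem{cgs} J.~Culbertson, D.~P.~Guralnik and P.~F.~Stiller, Functorial hierarchical clustering with overlaps, arXiv:1609.02513.

\bibitem{dress} A.~W.~M.~Dress, Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups, \emph{Adv. Math.} 53 (1984), 321--402.

\bibitem{enflo} P.~Enflo, On a problem of Smirnov, \emph{Ark. Mat.} 8 (1969), 107--109.

\bibitem{fht} M.~Farber, M.~Hujter and Z.~Tuza, An upper bound on the number of cliques in a graph, \emph{Networks} 23 (1993), 207--210.

\bibitem{isbell} J.~R.~Isbell, Six theorems about injective metric spaces, \emph{Comment. Math. Helv.} 39 (1964), 65--76.

\bibitem{js} N.~Jardine and R.~Sibson, \emph{Mathematical Taxonomy}, Wiley, 1971.

\bibitem{kleinberg} J.~Kleinberg, An impossibility theorem for clustering, in \emph{Advances in Neural Information Processing Systems} 15, 2002.

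\bibitem{knuth} D.~E.~Knuth, A generalization of Dijkstra's algorithm, \emph{Inform. Process. Lett.} 6 (1977), 1--5.

\bibitem{lang} U.~Lang, Injective hulls of certain discrete metric spaces and groups, \emph{J. Topol. Anal.} 5 (2013), 297--331.

\bibitem{mp} A.~Mart\'inez-P\'erez, Gromov--Hausdorff stability of linkage-based hierarchical clustering methods, arXiv:1311.5068.

\bibitem{matousek} J.~Matou\v{s}ek, On the distortion required for embedding finite metric spaces into normed spaces, \emph{Israel J. Math.} 93 (1996), 333--344.

\bibitem{mccabe} K.~McCabe, Lower bounds for approximating the Vietoris--Rips filtration, arXiv:2607.06524.

\bibitem{penrose} M.~Penrose, \emph{Random Geometric Graphs}, Oxford University Press, 2003.

\bibitem{rsz} E.~A.~Rakhmanov, E.~B.~Saff and Y.~M.~Zhou, Minimal discrete energy on the sphere, \emph{Math. Res. Lett.} 1 (1994), 647--662.

\bibitem{tias} S.~Tsukiyama, M.~Ide, H.~Ariyoshi and I.~Shirakawa, A new algorithm for generating all the maximal independent sets, \emph{SIAM J. Comput.} 6 (1977), 505--517.

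\end{thebibliography}

\end{document}
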